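# Onset and Spacing of Clusters in the Blurring Mean-Shift Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blurring mean shift with a flat kernel, also called the Hegselmann–Krause model, is observed to break uniform data into clusters a little more than two kernel radii apart. This is the subject of the 2R conjecture. The spacing is determined here for the stage at which the clusters form. The data are $n$ independent points on $[0,1]$, and the radius $h$ satisfies $nh\to\infty$. The density is either uniform, with $h\log n\to0$, or smooth and positive, with $h\le n^{-\gamma}$ for some $\gamma>0$. Clusters appear around an explicit step $T\sim0.69\log(nh)$. At step $T+t$, as $n\to\infty$ and then $t\to\infty$, at least 87% of the data lie in $(1+o(1))/(Ph)$ tight clusters with spacing $Ph$, where $P=2.2900\ldots$ for every such density. The terminal state, in which $t\to\infty$ first, is not determined.

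## 1 Introduction

Many clustering methods must be told how many clusters to find. The blurring process of Fukunaga and Hostetler [6] needs only a radius $h$. All data points move at once to the mean of the points within distance $h$, and the step is repeated. Cheng [4] argued that the number of clusters then becomes a property of the data and the resolution, and observed that it grows as the kernel narrows. How many clusters are produced, and what do they say about the data?

The same iteration is the opinion model of Hegselmann and Krause [10], and there the question has a name. Neighboring clusters need only be more than $h$ apart, yet simulations from uniform data give spacings somewhat above $2h$. Blondel, Hendrickx and Tsitsiklis [2][3] discussed this as the *2R conjecture*, and offered a partial explanation through the stability of equilibria. Garnier, Papanicolaou and Yang [7] and Wang, Li, E and Chazelle [13] linearized a continuous-time version around the uniform density. The fastest growing wave has length about $2.29h$, and they predicted that it sets the spacing. That calculation is valid only while the density is almost uniform, before any cluster exists.

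Rigorous results on the full process mostly concern convergence and termination [1][15]. Outcomes are known for special data. Hegarty and Wedin [9] solved the case of points spaced exactly $h$ apart, and in [14] they built a regular continuum of data that never merges into one cluster. We know of no earlier proof that a large random sample breaks into order $1/h$ clusters at any stage, with a constant independent of $nh$.

This paper follows the exact finite process from its sampling noise, through the nonlinear stage, to the collapse of the clusters. Under assumption (A) of Section 2, it proves the predicted spacing and locates the time of onset. The spacing does not depend on the density, so these clusters form even when the density has no interior mode.

The result has two main limits. It describes step $T+t$ for arbitrarily large fixed $t$, and does not exclude mergers at much later times. So the 2R conjecture for the terminal state remains open. It also requires $h\to0$, so that the ends of the interval have no influence.

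Section 2 sets up the process. Section 3 solves the nonlinear problem for periodic data. Section 4 shows that a random sample locally follows this solution. Section 5 counts the clusters and contains the main result, Theorem 3.

## 2 The Blurring Process

Let $S$ consist of $n$ independent points with density $f$ on $[0,1]$. One blurring step replaces every $s\in S$, simultaneously, by the mean of all points in $[s-h,s+h]$, counted with multiplicity. We let $n\to\infty$ under the following assumption.

**(A)** $nh\to\infty$, and one of two conditions holds. Either $f\equiv1$ and $h\log n\to0$, or $f$ is positive and $C^\infty$ on $[0,1]$ and $h\le n^{-\gamma}$ for some $\gamma>0$.

As in [3], a configuration is described by a *profile*. This is a nondecreasing function $x(\alpha)$ that gives the position, in units of $h$, of the point with mass label $\alpha$. The *window* of $\alpha$ is the interval of labels $\beta$ with $|x(\beta)-x(\alpha)|\le1$. If its ends are $\beta_\pm$, a blurring step is

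$$Bx(\alpha)=\frac1{\beta_+-\beta_-}\int_{\beta_-}^{\beta_+}x(\beta)\,d\beta=\int_0^1x\big((1-s)\beta_-+s\beta_+\big)\,ds. \tag{1}$$

Both ends are nondecreasing in $\alpha$, so $Bx$ is again a profile.

**Lemma 1.** Let $z$ be a profile with all slopes in $[m_0,\kappa m_0]$, where $m_0>0$. Then $Bz$ has slopes in $[m_0/\kappa,\kappa^2m_0]$. If $x$ is any profile with $|x-z|\le e$ on an interval, then

$$|Bx-Bz|\le(1+2\kappa)e$$

at all labels of the interval farther than $(1+2e)/m_0$ from its ends.

**Proof.** The window ends $z^{-1}(z(\alpha)\pm1)$ have slopes in $[1/\kappa,\kappa]$, and (1) gives the first claim. The window ends for $x$ differ from those for $z$ by at most $2e/m_0$. By (1), moving them changes the average of $z$ by at most $2\kappa e$. Replacing $z$ by $x$ in the average adds at most $e$. □

The uniform profile $x(\alpha)=\alpha$ is fixed by $B$. The linearization there, justified in Section 4, is

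$$Lu(\alpha)=u(\alpha)-\frac{u(\alpha+1)+u(\alpha-1)}2+\frac12\int_{\alpha-1}^{\alpha+1}u. \tag{2}$$

It multiplies $e^{ik\alpha}$ by

$$\Lambda(k)=1-\cos k+\frac{\sin k}k.$$

On $[\pi/2,\pi]$, the function $k^2\Lambda'(k)=k\cos k+(k^2-1)\sin k$ starts positive, rises, and then falls through a single simple zero $\omega$. Put

$$\omega=2.74370\ldots,\qquad \lambda=\Lambda(\omega)=2.06310\ldots,\qquad P=\frac{2\pi}\omega=2.29003\ldots \tag{3}$$

We have $|\Lambda|\le2$ on $[0,\pi/2]$, and $|\Lambda|\le1+\sqrt{1+k^{-2}}<2.05$ for $k\ge\pi$. So $|\Lambda|$ attains its maximum $\lambda$ only at $\pm\omega$, and the maximum is nondegenerate.

In the supremum norm,

$$\|L^j\|\le3^j,\qquad \|L^j\|\le C(j+1)^2\lambda^j. \tag{4}$$

For the second bound, let $L_0$ be (2) without the integral, so that $\|L_0\|=2$. Then $L^j-L_0^j$ is convolution with a function supported in $[-j,j]$, whose Fourier transform is at most $j\lambda^{j-1}|\sin k/k|$ in modulus. Plancherel's theorem and the Cauchy–Schwarz inequality bound its $L^1$ norm by $Cj^{3/2}\lambda^j$.

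## 3 Periodic Profiles

In this section we follow a small wave of period $P$ until it collapses. Put

$$p=P/2,\qquad g=p-1=0.14501\ldots$$

Call a profile on $\mathbb R$ *symmetric* if it is odd, satisfies $x(\alpha+P)=x(\alpha)+P$, and has slopes bounded above and away from zero. Its inverse $F$ is the cumulative mass, and $\rho=F'$ is the density. Write $m(x)$ for the mean of the mass in $[x-1,x+1]$. This map is increasing and fixes $0$ and $p$.

**Theorem 1.** There are symmetric profiles $Z_a$, $a>0$, continuous in $a$ in the supremum norm, such that $BZ_a=Z_{\lambda a}$ and $Z_a$ tends to the identity as $a\to0$. For every $a>0$,

$$Z_{a\lambda^t}(1)\to0\quad\text{as the integer } t\to\infty. \tag{5}$$

By (5), all labels in $[-1,1]$ collapse to one point. They carry mass $2$ out of the mass $P$ in a period.

The proof has two stages. In the first, $m$ is close to a Möbius map of the circle and $\rho$ is close to a Poisson kernel. This pairing is familiar from the theory of coupled oscillators [11][12], where it is exact. In the second stage a comparison principle takes over.

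For $0<x<p$, put $\theta=\omega x$ and $\xi(x)=\log\tan(\theta/2)$. Then $\cos\theta=-\tanh\xi$ and $d\theta/d\xi=\sin\theta=\operatorname{sech}\xi$. Let $G_a$ be the symmetric profile that acts on $(0,p)$ by $\xi\mapsto\xi-a$. Its density is

$$\rho_a=\frac1{\cosh a-\sinh a\cos\theta}=\frac{\cosh\xi}{\cosh(\xi+a)}=1+2\sum_{j\ge1}\tanh^j(a/2)\cos j\theta. \tag{6}$$

Also $G_a'=\rho_{-a}$, and

$$G_a(\alpha)=\alpha-\frac a\omega\sin\omega\alpha+O(a^2). \tag{7}$$

Write $\operatorname{osc}$ for supremum minus infimum, and put $d(\rho,\tilde\rho)=\operatorname{osc}\log(\rho/\tilde\rho)$. We use the constants

$$c=-\cos\omega=0.92188\ldots,\qquad s=\sin\omega=0.38747\ldots,\qquad \sigma=s/\omega=0.14122\ldots$$

Since $\Lambda'(\omega)=0$, they satisfy $\lambda-1=c+\sigma=s\omega$.

**Lemma 2.** Let $0<a\le1/2$ and $\tau=(\lambda-1)a$. Let a symmetric profile have a continuous density $\rho$ with $D=d(\rho,\rho_a)\le0.13$. Put $E=d(m',\rho_{-\tau})$, and let $\rho^+$ be the density after one step. Then

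$$|\xi(m(x))-\xi(x)+\tau|\le E, \tag{8}$$

$$d(\rho^+,\rho_{\lambda a})\le D+(1+2\lambda a)E, \tag{9}$$

$$E\le1.82D+0.23a^2. \tag{10}$$

**Proof.** The map $m\circ G_\tau^{-1}$ fixes $0$ and $p$, and any two of its slopes have ratio at most $e^E$. So it changes $\log(x/(p-x))$ by at most $E$. Since $\sin\theta\ge\theta(\pi-\theta)/\pi$, the coordinate $\xi$ is a 1-Lipschitz function of $\log(x/(p-x))$. This proves (8).

Next, $\rho^+(m(x))=\rho(x)/m'(x)$, while $\rho_{\lambda a}(G_\tau(x))=\rho_a(x)/\rho_{-\tau}(x)$. By (6), $\log\rho_{\lambda a}$ is $\lambda a$-Lipschitz in $\xi$. With (8), this gives (9).

For (10), let $v=x-m(x)$ and $M=\int_{x-1}^{x+1}\rho$. Then $|v|<1$, and differentiation gives

$$m'(x)=\frac{(1+v)\rho(x+1)+(1-v)\rho(x-1)}{M}. \tag{11}$$

*The numerator.* Replacing $\rho$ by $\rho_a$, with $v$ unchanged, alters the logarithm of the numerator by a function of oscillation at most $D$.

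Define $b$ by $\tanh b=c\tanh a$. Then $db/da=c/(1+s^2\sinh^2a)$ and $\sinh b\le c\sinh a$. For $a\le1/2$ these give

$$0\le ca-b\le0.051a^3,\qquad |c^{-1}\sinh b-a|\le0.169a^3. \tag{12}$$

Since $\cos\omega(x\pm1)=-c\cos\theta\mp s\sin\theta$, there is a constant $C_a$ such that

$$\rho_a(x\pm1)=\frac{C_a\,\rho_{-b}(x)}{1\pm w},\qquad w=\frac sc\sinh b\,\operatorname{sech}(\xi-b)\in[0,0.202].$$

The numerator with $\rho_a$ is therefore $2C_a\rho_{-b}\,e^J$, where

$$J=\log\frac{1-vw}{1-w^2},\qquad |J|\le\frac{w}{1-w}|v-w|.$$

By (8), $\omega v$ is within $E$ of $\int_0^\tau\operatorname{sech}(\xi-y)\,dy$. The function $\operatorname{sech}$ is $\frac12$-Lipschitz, and $0\le b\le\tau$. Using $s\omega=\lambda-1$ and (12), we get

$$\omega|v-w|\le E+\tau^2/4+0.169(\lambda-1)a^3\le E+0.373a^2.$$

Hence $\operatorname{osc}J\le0.185E+0.07a^2$.

*The denominator.* Within one period, the window omits only the interval of length $2g$ centered at $x+p$. Let $M_a$ be the value of $M$ for $\rho_a$, and let $q\le(g/p)e^a$ be the fraction of the mass of $\rho_a$ that is omitted. Passing to $\rho$ multiplies the ratio of omitted to included mass by some $e^\delta$ with $|\delta|\le D$. So $M_a/M=1+q(e^\delta-1)$. As $qe^D\le0.24$, we obtain $d(M,M_a)\le0.48D$.

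Averaging over the omitted interval multiplies the $j$th harmonic in (6) by $\sin(j\omega g)/(j\omega g)$. For $j=1$ this factor is $\sigma/g$. For $j\ge2$ it differs from $\sigma/g$ by at most $(j^2-1)(\omega g)^2/6$. With $Y=\sigma(1-\rho_{-a}(x))$, it follows that

$$\left|\frac{M_a}2-1-Y\right|\le\frac{g(\omega g)^2}3\sum_{j\ge2}(j^2-1)(a/2)^j\le0.013a^2.$$

Also $|Y|\le\sigma(e^a-1)$, so $|M_a/2-1|\le0.19a$. Thus $\log(M_a/2)$ lies below $M_a/2-1$ by at most $0.02a^2$, and

$$\operatorname{osc}(\log M_a-Y)\le0.046a^2.$$

*The main terms.* By (6),

$$Y=\text{const}-\sigma\sinh a\,\tanh(\xi-a),\qquad \log\frac{\rho_{-b}}{\rho_{-\tau}}=-\int_b^\tau\tanh(\xi-y)\,dy.$$

Apart from the constant, these two functions differ by at most

$$|\tau-b-\sigma\sinh a|+\int_b^\tau|y-a|\,dy\le0.051a^3+0.0062a^2\le0.032a^2.$$

Their difference therefore has oscillation at most $0.064a^2$.

Adding all the oscillations in (11) gives $E\le1.48D+0.185E+0.18a^2$, which implies (10). □

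Let $a_*=0.4263\ldots$ be defined by $\tanh(a_*/2)=0.21$.

**Lemma 3.** If a symmetric profile $z$ satisfies $z\le G_{a_*}$ on $[0,p]$, then $B^tz(1)\to0$.

**Proof.** Put $U(x)=F(x)-x$. This function is odd and $P$-periodic. Let $\bar x=p-x$. Integration by parts, followed by these two symmetries, gives

$$\Phi(x):=\int_{x-1}^{x+1}(x-y)\,dF(y)=U(\bar x-g)+U(\bar x+g)+\int_{\bar x-g}^{\bar x+g}U. \tag{13}$$

The shift is $x-m(x)=\Phi(x)/M$, with $M\le P$. For $x\in[g,1]$, formula (13) uses $U$ only on $[0,p]$, and it is increasing in $U$. This is the comparison principle.

Initially, $U\ge U_*$ on $[g,1]$, where

$$U_*(x)=G_{-a_*}(x)-x=\frac2\omega\arctan\frac{0.21\sin\omega x}{1-0.21\cos\omega x}.$$

The function $U_*$ is concave on $[0,p]$, vanishes at both ends, and satisfies

$$U_*(3g)>0.15,\qquad U_*(1-g)>0.094,\qquad U_*(1)>0.049.$$

In particular, $U_*(y)\ge y/3$ on $[0,3g]$.

Suppose that $U\ge U_*$ on $[g,1]$ at some step. Since $F$ is increasing, for $0\le y\le g$ we also have $U(y)\ge-y$ and $U(1+y)\ge0.049-y$. We bound (13) in three cases.

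- If $\bar x=g+y$ with $0\le y\le g$, then
$$\Phi\ge-y+\frac{y+2g}3-\frac{g^2-y^2}2+\frac{(y+2g)^2-g^2}6=\frac23(g-y+gy+y^2)\ge\frac43g^2.$$
- If $2g\le\bar x\le1-g$, then $\Phi\ge2\min(U_*(g),U_*(1))>0.09$.
- If $1-g\le\bar x\le1$, then
$$\Phi\ge0.094+(0.049-g)+\frac g2(0.094+0.049)+\left(0.049g-\frac{g^2}2\right)>0.004.$$

In every case,

$$m(x)\le x-0.001\qquad(g\le x\le1). \tag{14}$$

So $F$ does not decrease on $[g,1]$ during this step. By induction, (14) holds at all steps. The intervals $[0,g]$ and $[0,1]$ are mapped into themselves, and no label spends more than 1000 steps in $[g,1]$. From step 1000 on, the labels $[0,1.049]$ lie in $[0,g]$, and $(g,p]$ has mass at most $0.097$.

Consider such a step, and let $e_t=B^tz(1)\le g$. A point $x\in[1,1+e_t]$ averages over an interval that contains $[e_t,p]$ and lies in $[0,P-g]$. It sees mass at least $0.049$ in $[0,g]$. Each $y\in(g,p]$ is seen either alone or together with its mirror image $P-y$. Hence

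$$\int_{x-1}^{x+1}(y-1)\,dF(y)\le-0.049(1-g)+0.097\cdot2g<0,$$

and $m(x)<1$. Consequently each label lies in $[1-e_t,1+e_t]$ for at most 1001 of these steps. The masses of these intervals are therefore summable in $t$.

The point at $e_t$ sees the symmetric interval $[e_t-1,1-e_t]$, which has mass at least $2$ and mean zero. Besides this it sees only $[1-e_t,1+e_t]$. So $e_{t+1}$ is at most $p/2$ times the mass of the latter interval, and $\sum e_t<\infty$. □

**Proof of Theorem 1.** Start from $G_{a_0}$ with $a_0\le0.24$, and put $a_t=\lambda^ta_0$. Let $D_t$ and $E_t$ be the quantities of Lemma 2 at step $t$. We claim that, as long as $a_t\le0.24\lambda$,

$$D_t\le0.17a_t^2+0.6a_t^3,\qquad E_t\le0.54a_t^2+1.1a_t^3. \tag{15}$$

Here $0.24\lambda<1/2$ and $D_0=0$. The first bound gives $D_t\le0.13$, and then implies the second by (10). If $a_t\le0.24$, then (9) gives

$$D_{t+1}\le0.71a_t^2+5.02a_t^3\le0.17a_{t+1}^2+0.6a_{t+1}^3.$$

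This proves (15).

Now let $a=a_t\in(0.24,0.24\lambda]$, and sum (8) over the steps so far. The profile at step $t+1$ lowers $\xi$ by at least

$$\lambda a-\sum_{i\le t}E_i\ge\lambda a-0.71a^2-1.25a^3>0.436>a_*. \tag{16}$$

The cubic is concave, so it suffices to check the two ends of the interval. This profile is therefore at most $G_{a_*}$ on $[0,p]$.

Let $\kappa_t$ be the ratio of the largest slope to the smallest at step $t$. By (15), $\kappa_t\le e^{3a_t}$ while $a_t\le0.24\lambda$. Afterwards $\kappa_{t+1}\le\kappa_t^3$, by Lemma 1. Thus

$$\prod_{i<j}(1+2\kappa_i)\le C3^j, \tag{17}$$

where $C$ depends only on an upper bound for $a_j$.

By (8) and (10), $BG_a-G_{\lambda a}=O(a^2)$. Lemma 1 and (17) show that consecutive terms of the sequence $B^jG_{a\lambda^{-j}}$ differ by $O(3^j\lambda^{-2j})$. Since $\lambda^2>3$, the limit

$$Z_a=\lim_{j\to\infty}B^jG_{a\lambda^{-j}} \tag{18}$$

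exists, uniformly for bounded $a$. It inherits the slope bounds, so it tends to the identity as $a\to0$. Lemma 1 gives continuity in $a$ and $BZ_a=Z_{\lambda a}$.

By (16), $Z_a\le G_{a_*}$ on $[0,p]$ whenever $a\in(0.24\lambda,0.24\lambda^2]$. Every sequence $(a\lambda^t)_{t\in\mathbb Z}$ meets this interval, so Lemma 3 gives (5). □

## 4 Convergence

We now return to the random sample. Fix $y\in(0,1)$ and put $N=nhf(y)$. Measure positions from $y$ in units of $h$, and give each point mass $1/N$. The first point to the right of $y$ receives the labels $(0,1/N]$. Let $x_t$ be the resulting step profile after $t$ steps. Define

$$T=\left\lfloor\frac{\log(nh)+\frac12\log\log(nh)}{2\log\lambda}\right\rfloor,\qquad\text{so that}\qquad \lambda^{2T}\asymp N\sqrt T. \tag{19}$$

Under (A), $hT\to0$.

**Theorem 2.** Assume (A) and fix $y\in(0,1)$. There are random variables $A_n>0$ and $\Theta_n\in[0,P)$ such that, for every fixed integer $t$ and every $R$,

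$$\sup_{|\alpha|\le R}\left|x_{T+t}(\alpha)-\Theta_n-Z_{A_n\lambda^t}(\alpha-\Theta_n)\right|\to0$$

in probability. For some constants $c_n$ bounded away from $0$ and $\infty$, the ratio $A_n/c_n$ converges in law to the length of a standard Gaussian vector in the plane.

The proof uses the bootstrap scheme of nonlinear instability theory [8]. The difficulty particular to this process is that the kernel and the profile both have jumps, so the error of linearization is not quadratic. We show that the rough part of a perturbation grows by a factor of about $2$ per step at most. Since $2<\lambda$, the wave of period $P$ outgrows it.

**Proof.** *Step 1: a smooth background.* Let $F_n(x)$ be the initial mass in $(0,x]$, counted negatively for $x<0$. Let $\bar F=\mathbb EF_n$ and $Q=\bar F^{-1}$. We construct smooth profiles $z_t$ such that, for $0\le t\le T$ and $|\alpha|\le4T$,

$$|z_t-\alpha|+|z_t'-1|+|z_t''|\le\zeta,\qquad |Bz_t-z_{t+1}|\le\frac1N,\qquad |z_0-Q|\le\frac1N. \tag{20}$$

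Here $\zeta=N^{-\gamma_0}$ for some $\gamma_0>0$. If $f\equiv1$, take $z_t(\alpha)=\alpha$.

Otherwise take $z_t=\alpha+\sum_{j=1}^rh^jp_{j,t}(\alpha)$, with polynomials $p_{j,t}$. Let $z_0$ be the Taylor expansion of $Q$ in $h$. Expanding the window ends and the average (1) in powers of $h$ gives

$$Bz_t=\alpha+\sum_{j=1}^rh^j\,(Lp_{j,t}+q_{j,t})+\text{remainder}.$$

The polynomial $q_{j,t}$ has coefficients that are fixed polynomials in the coefficients of $p_{1,t},\ldots,p_{j-1,t}$. Set $p_{j,t+1}=Lp_{j,t}+q_{j,t}$.

The operator $L-I$ lowers degrees. By induction on $j$, the degree of $p_{j,t}$ is bounded in $t$, and its coefficients grow at most polynomially in $t$. So the first expression in (20) is $O(hT^C)$, and the Taylor remainders are $O(h^{r+1}T^C)$. Since $h\le N^{-\gamma}$, we obtain (20) with $r>1/\gamma$ and $\gamma_0=\gamma/2$.

In both cases, $\bar F'$ and $Q'$ are $1+O(\zeta)$ on the range in use.

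*Step 2: one blurring step.* Let $z=z_t$ and $x=z+u$. Suppose that on an interval

$$|u|\le e,\qquad |u(\alpha)-u(\alpha')|\le\ell|\alpha-\alpha'|+r, \tag{21}$$

with $e$ and $\ell$ small. We work at labels at least $2$ away from the ends of this interval.

The number $x(\alpha)\pm1$ lies between the one-sided limits of $x$ at $\beta_\pm$. Hence

$$z(\beta_\pm)=z(\alpha)\pm1+d_\pm,\qquad d_\pm=u(\alpha)-u_\pm,$$

where $u_\pm$ lies between the one-sided limits of $u$ at $\beta_\pm$. By (1),

$$Bx(\alpha)-Bz(\alpha)=\Psi(\alpha,d_-,d_+)+\frac1{\beta_+-\beta_-}\int_{\beta_-}^{\beta_+}u. \tag{22}$$

Here $\Psi$ is the change in the average of $z$ caused by $d_\pm$. By (1) and (20),

$$\Psi(\alpha,0,0)=0,\qquad \frac{\partial\Psi}{\partial d_\pm}=\frac12+O(\zeta),\qquad \frac{\partial\Psi}{\partial\alpha}=O(\zeta e).$$

We have $\beta_\pm=\alpha\pm1+O(e+\zeta)$, and so $u_\pm=u(\alpha\pm1)+O(\ell(e+\zeta)+r)$. Therefore

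$$Bx-Bz=Lu+O\big((e+\ell)(e+\zeta)+r\big). \tag{23}$$

Let $\Delta$ denote the difference between values at two labels. Then

$$|\Delta\beta_\pm|\le(1+O(\zeta))(|\Delta\alpha|+|\Delta d_\pm|),\qquad |\Delta d_\pm|\le\ell|\Delta\alpha|+\ell|\Delta\beta_\pm|+2r.$$

These give $|\Delta d_\pm|\le(2+O(\ell+\zeta))(\ell|\Delta\alpha|+r)$. The average in (22) is $O(e)$-Lipschitz in $\beta_\pm$. Hence

$$|\Delta(Bx-Bz)|\le\big(2+O(e+\ell+\zeta)\big)(\ell|\Delta\alpha|+r)+C_0e|\Delta\alpha|. \tag{24}$$

*Step 3: the initial noise.* Fix $2<\mu_0<\mu<\lambda$, with $\mu$ so close to $\lambda$ that $(\lambda/\mu)^T\le\zeta^{-1/2}$ for large $n$. For a large constant $H$, put

$$e_t=H\mu^{t-T},\qquad \ell_t=C_1e_t,\qquad r_t=\mu^tN^{-1/2-\gamma_1},\qquad W_t=\{|\alpha|\le R'+2(T-t)\}.$$

Here $C_1=1+C_0/(\mu-\mu_0)$, the exponent $\gamma_1>0$ is small, and $R'$ is an arbitrary constant. Let $u_t=x_t-z_t$ and $V=F_n-\bar F$.

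Apply Bernstein's inequality on a grid of mesh $1/N$. With probability tending to one,

$$|V(x)-V(x')|\le(\log N)^2\left(\sqrt{|x-x'|/N}+1/N\right)\qquad(|x|,|x'|\le4T). \tag{25}$$

Since $F_n(x_0(\alpha))=\alpha+O(1/N)$, we have $x_0(\alpha)=Q\big(\alpha-V(x_0(\alpha))+O(1/N)\big)$. By (20) and (25), if $\gamma_1$ is small enough,

$$u_0=-V+o(r_0)\quad\text{on }W_0. \tag{26}$$

The number $e_0$ exceeds $N^{-1/2}$ by a positive power of $N$. Also

$$(\log N)^2\sqrt{\delta/N}\le\ell_0\delta+\frac{(\log N)^4}{N\ell_0}\qquad(\delta\ge0).$$

So, for small $\gamma_1$, $u_0$ satisfies (21) on $W_0$ with the parameters $(e_0,\ell_0,r_0)$.

*Step 4: the linear evolution.* Integration by parts gives

$$(L^t-I)V(\alpha)=\int\varphi_t(x-\alpha)\,dV(x).$$

The function $\varphi_t$ is supported in $[-t,t]$ and bounded by $\|L^t\|+1$. Up to a constant of modulus one, its Fourier transform is $(\Lambda(k)^t-1)/k$.

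For any $\varphi$ supported in $[-4T,4T]$, the integral $\int\varphi\,dV$ is a sum of $n$ independent centered terms, with variance

$$\frac1N\int\varphi^2\,d\bar F-\frac1n\left(\int\varphi\,d\bar F\right)^2=(1+o(1))\frac{\|\varphi\|_2^2}N. \tag{27}$$

The last equality uses the Cauchy–Schwarz inequality and $hT\to0$.

By Laplace's method, $\|\varphi_t\|_2^2\asymp\lambda^{2t}/\sqrt t$ for $t\ge1$. Frequencies outside any fixed neighborhood of $\pm\omega$ carry an exponentially small share of this norm. Since $\mathbb EV(\alpha)^2=O(T/N)$, (19) gives

$$\mathbb E\,(L^tV(\alpha))^2\le C(T-t+1)^2\lambda^{2(t-T)}\qquad(\alpha\in W_t).$$

Place a grid of mesh $1/(4C_1)$ in each $W_t$. By Chebyshev's inequality,

$$|L^tV(\alpha)|\le e_t/4\quad\text{for all } t\le T \text{ and all grid points of } W_t, \tag{28}$$

except with probability $CH^{-2}\sum_j(R'+2j+1)(j+1)^2(\mu/\lambda)^{2j}=O(H^{-2})$.

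Put $X_1=L^TV(0)$ and $X_2=L^TV(P/4)$. For fixed $j$ and $\alpha$,

$$L^{T-j}V(\alpha)-\lambda^{-j}(X_1\cos\omega\alpha+X_2\sin\omega\alpha)\to0 \tag{29}$$

in mean square. Indeed, by (27) only frequencies near $\pm\omega$ matter. There the transform of the test function contains the factor

$$e^{ik\alpha}-(\Lambda(k)/\lambda)^j\left(\cos\omega\alpha+e^{ikP/4}\sin\omega\alpha\right),$$

which vanishes at $k=\pm\omega$.

For the same reason, $X_1$ and $X_2$ have asymptotically equal variances of order one, and their correlation tends to $\cos(\omega P/4)=0$. Each independent summand is $O(T^2\lambda^T/N)=o(1)$, by (4). So Lindeberg's central limit theorem applies. Define $A_n$ and $\Theta_n$ by

$$X_1\cos\omega\alpha+X_2\sin\omega\alpha=\frac{A_n}\omega\sin\omega(\alpha-\Theta_n).$$

Then $A_n$ has the stated limit law.

*Step 5: the induction.* Choose $j_0$ so that $e_{T-j_0}$ is a sufficiently small constant. We claim that, on the events (25) and (28) and for large $n$, $u_t$ satisfies (21) on $W_t$ with the parameters $(e_t,\ell_t,r_t)$, for all $t\le T-j_0$.

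Assume this up to time $t-1$. The first factor in (24) is then at most $\mu_0$. The second inequality of (21) holds at time $t$, because

$$\mu_0\ell_{t-1}+C_0e_{t-1}\le\ell_t,\qquad \mu_0r_{t-1}+2/N\le r_t.$$

By (20), (23) and (26), on $W_t$ we have

$$|u_t+L^tV|\le\|L^t\|r_0+C\sum_{i<t}\|L^{t-1-i}\|\,(e_i^2+\zeta e_i+r_i).$$

For the terms $e_i^2$, use the first bound in (4) and $\mu^2>3$. For the others, use the second bound. Their total is $O\big(T^4\lambda^{t-T}(H\zeta^{1/2}+N^{-\gamma_1})\big)$. Thus

$$|u_t+L^tV|\le Ce_t^2+o(1)\,\lambda^{t-T}, \tag{30}$$

uniformly in $t$. By (28), $|u_t|\le e_t/2$ at grid points. Between them it can gain at most $e_t/4+r_t<e_t/2$. This completes the induction.

*Step 6: the nonlinear stage.* Restrict to $A_n\le A^*$, where $A^*$ is a large constant, and fix $j\ge j_0$. By (7), (20), (29) and (30),

$$|x_{T-j}(\alpha)-\Theta_n-G_{A_n\lambda^{-j}}(\alpha-\Theta_n)|\le C\mu^{-2j}+o_{\mathbb P}(1).$$

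The constant $C$ depends on $H$ and $A^*$, but not on $j$. This holds at each fixed $\alpha\in W_{T-j}$. It then holds uniformly on $W_{T-j}$, because $x_{T-j}$ is monotone and the comparison profile has bounded slope.

Apply Lemma 1 a total of $j+t$ times. Each step with amplitude at most $0.1$ shortens the range of labels by at most $2$ at each end. The number of other steps, and the range they use, are bounded in terms of $A^*$ and $t$. So if $R'$ is large in terms of $R$, $A^*$ and $t$, then (17) gives

$$\sup_{|\alpha|\le R}\left|x_{T+t}(\alpha)-\Theta_n-B^{j+t}G_{A_n\lambda^{-j}}(\alpha-\Theta_n)\right|\le C(3/\mu^2)^j+o_{\mathbb P}(1).$$

Let $n\to\infty$, then let $j\to\infty$, and use (18). The excluded events have arbitrarily small probability when first $A^*$ and then $H$ are taken large. □

## 5 Clustering

A cluster will be recognized by its mass. Fix a width $\varepsilon\in(0,0.1]$ and a threshold $q\in(P-2,\,2)$. Call $y\in[0,1]$ *heavy* if at least $q\,nhf(y)$ points lie within $\varepsilon h$ of $y$. A *set of cluster centers* is a set of heavy locations, pairwise more than $h$ apart, that is maximal under inclusion.

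**Theorem 3.** Assume (A), and let $T$ be given by (19). For every $\delta>0$ there is a $t_0$ with the following property. For each fixed integer $t\ge t_0$ and all sufficiently large $n$, with probability at least $1-\delta$:

(a) At step $T-t$, every set of cluster centers has at most $\delta/h$ members.

(b) At step $T+t$, every set of cluster centers $y_1<\cdots<y_J$ satisfies

$$\left|hJ-\frac1P\right|\le\delta. \tag{31}$$

All but $\delta J$ of the gaps $y_{i+1}-y_i$ are within $4\varepsilon h$ of $Ph$. At least $(q/P-\delta)n$ points lie within $\varepsilon h$ of a center.

The width $\varepsilon$ may be arbitrarily small. The threshold $q$ may be arbitrarily close to $2$, and $2/P>0.873$.

**Proof.** Fix a large $R$. Call $y\in(0,1)$ *good* if the supremum in Theorem 2 is at most $\varepsilon/2$ and $Z_{A_n\lambda^t}(1)\le\varepsilon/2$.

Every subsequential limit law of $A_n$ is a Rayleigh law whose scale lies in a fixed compact subset of $(0,\infty)$. The densities of these laws have a common integrable bound. By Theorem 2, (5), the continuity of $Z_a$ and dominated convergence,

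$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb P(y\text{ is not good})=0.$$

Integrating over $y$ shows that the length $b$ of the set of bad locations tends to zero in mean, in the same iterated limit.

Let $y$ be good, put $r=R-4P$, and use the coordinates of Section 4. Within distance $r+P$ of the origin, the following holds. Each block of labels $\Theta_n+iP+[-1,1]$ lies within $\varepsilon$ of the lattice point $\Theta_n+iP$. The mass between two consecutive blocks is $P-2$.

Since $P-2<q<2$ and $f$ is continuous, for large $n$ each such lattice point is heavy, and each heavy location is within $2\varepsilon$ of a lattice point. Now $4\varepsilon<1<P-4\varepsilon$. So a set of cluster centers has exactly one member near each of these lattice points, and no others in this range.

The number of centers within $rh$ of a good $y$ is therefore $2r/P+O(1)$. For any other $y$ it is at most $2r+1$. The integral of this count over $y\in\mathbb R$ is $2rhJ$. Hence

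$$hJ=\frac1P+O\left(\frac1r+b+rh\right).$$

Taking $R$, then $t$, then $n$ large proves (31), by Markov's inequality.

The same integral with the weight $f(y)$ shows that $h\sum_if(y_i)$ tends to $1/P$. This gives the bound on the number of points. If a gap differs from $Ph$ by more than $4\varepsilon h$, then no location within $h/2$ of its left end is good. So there are $O(1+b/h)$ such gaps.

For (a), recall that $Z_a$ tends to the identity as $a\to0$. By Theorem 2, at step $T-t$ and near most $y$, an interval of length $2\varepsilon$ has mass close to $2\varepsilon$. This is less than $q$, so no location there is heavy. Integrating the count as before completes the proof. □

Two examples show what the theorem says.

**Example 1.** Let $n$ opinions be uniform on an interval of length $\ell$, with confidence radius $1$. Suppose that $n/\ell\to\infty$ and $\ell/\log n\to\infty$. After about $0.69\log(n/\ell)$ steps, the main clusters form. Their number is asymptotic to $\ell/P=0.4366\ldots\,\ell$. This confirms the linear prediction of [7][13] for the formation stage of the discrete process, and rules out the value $\ell/2$ at that stage. □

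**Example 2.** Let $f(y)=y+\frac12$ and $h=n^{-1/5}$, a standard order of bandwidth in density estimation. The density has no interior mode. Nevertheless, after about $0.55\log n$ steps the process has formed about $n^{1/5}/2.29$ clusters. To leading order, $f$ affects their masses but not their number or spacing. So in this regime the number of clusters measures the length of the support in units of $h$. The number of steps needed also grows with the sample size. □

Theorem 3 leaves the terminal state open. Up to 13% of the points may stay outside the main clusters, and may form small clusters in between. A few intermediate points can also carry a weak attraction between two main clusters for a very long time, and the estimates above do not control its total effect.
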